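# Multi-state perceptrons: counting theorem and multilayer networks of maximal capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of input-output mappings which a multi-state perceptron can realize on generic patterns is found exactly. The storage capacity of multilayer networks whose first layer has $K$ units of $Q$ states is then determined, for Gaussian patterns and any wiring, up to an additive error which vanishes for large $K$. For $Q\le\exp(K^{1/50})$ and $M$ output colors it is $\log_2(eH\log_M H)$ bits per weight, where $H=K(Q-1)$ is the total number of thresholds. In particular, for fixed $Q$ and large $K$, replacing binary hidden units by $Q$-state ones adds $\log_2(Q-1)$ bits per weight.

## 1 Introduction

A multi-state perceptron with $N$ inputs and $Q$ states has one weight vector $\boldsymbol\omega$ and thresholds $U_1<\dots<U_{Q-1}$. If its colors are numbered $0,\dots,Q-1$, its answer to a pattern $\boldsymbol\xi$ is $g(\boldsymbol\omega\cdot\boldsymbol\xi)$, where

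$$g(h)\equiv\#\{v\mid U_v\le h\}. \tag{1.1}$$

In [Elizalde and Gómez 92] the thresholds were left free, instead of being confined beforehand as in [Mertens et al 91], and a rule was given which learns every *multi-state-separable* mapping. That work leads to two questions. The first is how many mappings are separable. The second, which its authors raised, is how multi-state and binary units compare inside a multilayer network. Storage capacity allows this comparison to be made independently of any learning rule.

For $Q=2$ the first question is answered by the *function-counting theorem* of [Cover 65]. Complete orderings of the patterns have also been counted [Cover 67, Godland and Kabluchko 21]. Partitions by several parallel hyperplanes were studied in [Olafsson and Abu-Mostafa 88, Ngom et al 03, Anthony 04]. The last paper refutes an earlier claimed bound and gives one which, for fixed $N$ and $Q$, is tight up to a constant factor.

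For $K$ binary hidden units, counting internal representations bounds the capacity by roughly $\log_2K$ bits per weight [Mitchison and Durbin 89]. Replica calculations indicate that the tree parity machine reaches this bound for large $K$ [Barkai et al 90, Monasson and Zecchina 95]. Rigorous results include orders of magnitude for related notions of capacity [Maass 94, Baldi and Vershynin 19] and upper bounds for particular machines [Stojnic 23]. However, even the exact leading term would not decide the second question, because for fixed $Q$ it is the same for both kinds of unit. The capacity has to be known down to its constant term.

We first prove the multi-state counting theorem. It gives an upper bound for multilayer networks, and we then show that this bound is attained, constant term included, for every wiring of the first layer. The remaining problems are listed at the end.

## 2 Multi-state counting theorem

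Call the patterns $\boldsymbol\xi^1,\dots,\boldsymbol\xi^p\in\mathbb R^N$ *generic* if, for every forest on $\{1,\dots,p\}$ with at most $N$ edges, the differences $\boldsymbol\xi^\mu-\boldsymbol\xi^\nu$ along its edges are linearly independent. Almost every set of patterns is generic. Put $k\equiv Q-1$ and define the numbers $a_l$ by

$$A(t)=\sum_l a_lt^l\equiv\sum_{m=0}^{k}\binom km\binom{t+m-1}{m}\sum_{i=0}^m(-1)^{m-i}\binom mi(t+i)^p, \tag{2.1}$$

with $a_l=0$ for $l<0$.

**Theorem 1.** Among the $Q^p$ colorings of $p$ generic patterns, the number of multi-state-separable ones is

$$\mathcal C(p,N,Q)=(-1)^NQ+2\,(a_{p-N+1}+a_{p-N+3}+\cdots). \tag{2.2}$$

No set of $p$ patterns has more.

**Corollary 1.** Let $B$ be binomial with parameters $(p-1,\,1-1/Q)$, and let $Y$ be a sum of Bernoulli variables of means $1/3,\dots,1/Q$, all these variables being independent. Then

$$\left|\frac{\mathcal C(p,N,Q)}{Q^p}-\Pr(B\le N+Y)\right|\le Q^{1-p}+2\left[(1+2e^{-p/Q})^{k}-1\right]. \tag{2.3}$$

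Thus, for fixed $Q$ and uniformly random colors, the capacity is $Q/(Q-1)$ patterns per weight, whatever the generic patterns may be.

**Proof.** The weight vectors which realize a coloring $\zeta$ with suitable thresholds form the open convex cone

$$\mathcal D_\zeta=\{\boldsymbol\omega\mid\boldsymbol\omega\cdot\boldsymbol\xi^\mu<\boldsymbol\omega\cdot\boldsymbol\xi^\nu\ \text{ whenever }\zeta^\mu<\zeta^\nu\}.$$

For a partition $\pi$ of the patterns into $|\pi|$ blocks, let $W_\pi$ be the set of $\boldsymbol\omega$ for which two fields coincide exactly when their patterns share a block. Such an $\boldsymbol\omega$ orders the blocks, and realizes the colorings which are constant on each block and non-decreasing in that order. Hence

$$\sum_\zeta\mathbf 1_{\mathcal D_\zeta}=\sum_\pi\binom{|\pi|+k}{k}\mathbf 1_{W_\pi}. \tag{2.4}$$

Following the method of [Zaslavsky 75], apply to (2.4) the additive Euler characteristic $\chi$, which is $(-1)^d$ on a non-empty relatively open polyhedron of dimension $d$. The left side gives $(-1)^N\mathcal C$.

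The union of the $W_{\pi'}$ over all $\pi'$ equal to or coarser than $\pi$ is a subspace. By genericity its dimension is $\max(N-p+|\pi|,0)$. Möbius inversion on the partition lattice therefore yields, for $|\pi|=j$,

$$\chi(W_\pi)=\sum_l(-1)^{j-l}{j\brack l}(-1)^{\max(N-p+l,\,0)}.$$

Here square brackets denote unsigned Stirling numbers of the first kind, and braces will denote those of the second kind. It follows that

$$\mathcal C=\sum_l(-1)^{\max(p-N-l,\,0)}\,\tilde a_l, \tag{2.5}$$

where the $\tilde a_l$ are the coefficients of

$$\tilde A(t)\equiv\sum_j(-1)^{p-j}{p\brace j}\binom{j+k}{k}\,t(t+1)\cdots(t+j-1).$$

Only $j=1$ contributes at $t=-1$, so $\sum_l(-1)^{p-N-l}\tilde a_l=(-1)^NQ$. Subtracting this from (2.5) gives (2.2) with $\tilde a_l$ in place of $a_l$. Moreover, by Pfaff's transformation,

$$\sum_{p\ge0}\tilde A(t)\frac{x^p}{p!}={}_2F_1(t,Q;1;1-e^{-x})=e^{tx}\,{}_2F_1(t,-k;1;1-e^{x})=e^{tx}\sum_{m=0}^k\binom km\binom{t+m-1}{m}(e^x-1)^m,$$

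whence $\tilde A=A$. Separable colorings survive small displacements of the patterns, so the generic count is the largest one.

For the corollary, the term $m=i=k$ of (2.1), divided by $Q^p$, is

$$\left(\frac{t+k}{Q}\right)^{p-1}\prod_{j=1}^Q\frac{t+j-1}{j}.$$

This is the generating function of $p-B+Y$ plus an independent fair bit. It therefore contributes $\Pr(B\le N+Y)$ to $\mathcal C/Q^p$. The polynomial $\binom{t+m-1}{m}$ has non-negative coefficients of sum one, so the absolute values of the coefficients of all the other terms add up to at most

$$\sum_{i<k}\binom ki2^{k-i}(1+i)^p\le Q^p\left[(1+2e^{-p/Q})^k-1\right].\qquad\blacksquare$$

For $Q=2$, (2.2) is Cover's formula. For $Q=3$, the capacity $3/2$ agrees with the largest value found by replicas (see [Bollé 03]).

With non-zero thresholds fixed beforehand, one counts the cells cut out by $p$ families of $k$ parallel hyperplanes, which for almost all patterns number $\sum_{j\le N}\binom pjk^j$. Comparison with (2.3) shows that, when $p\gg Q\ln Q$, freeing all $Q-1$ thresholds is worth only about $\ln Q$ additional inputs.

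Finally, since $\binom{t+m-1}{m}$ has degree at most $k$, (2.1) and (2.2) give, for $p\ge N+k$,

$$\mathcal C(p,N,Q)\le Q+2\cdot3^k\sum_{j\le N+k}\binom pjk^j\le Q+2\cdot3^k\left(\frac{epk}{N}\right)^{N+k}. \tag{2.6}$$

## 3 Multilayer networks of maximal capacity

Consider a first layer of $K$ units with $Q$ states, each connected to $N$ of the inputs. The receptive fields may overlap in any way, so that both tree and fully connected architectures are included. The remaining layers compute a *decoder*, that is, a function from the $K$ hidden states to $M$ output colors. Any decoder can be built with one more hidden layer and a number of weights independent of $N$. For large $N$, therefore, only the $KN$ weights of the first layer count.

The $p$ patterns have independent standard Gaussian components. Their colors $\zeta^\mu\in\mathbb Z_M$ are uniform, and independent of each other and of the patterns. A load of $b$ bits per weight means $p=\lfloor\alpha N\rfloor$, with $\alpha\equiv bK/\log_2M$. Define

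$$H\equiv K(Q-1),\qquad L\equiv\ln H,\qquad b^*\equiv\log_2H+\log_2\log_MH+\log_2e. \tag{3.1}$$

**Theorem 2.** For each $M\ge2$ there are constants $C_0$ and $K_0$ with the following property. Let $K\ge K_0$ and $2\le Q\le\exp(K^{1/50})$, and let $N\to\infty$, with any wiring.

1. If $b\ge b^*+C_0L^{-1/4}$, the probability that some weights, thresholds and decoder store all the patterns tends to zero.
2. If $b\le b^*-C_0L^{-1/4}$, then with probability tending to one all the patterns can be stored, the decoder being the sum of the hidden states modulo $M$.

**Corollary 2.** For fixed $Q$ and $K\to\infty$, the capacity with $Q$-state hidden units exceeds that with binary ones by $\log_2(Q-1)+o(1)$ bits per weight. Throughout the range of the theorem, $K$ units of $Q$ states have the same capacity per weight as $K(Q-1)$ binary units, up to $o(1)$.

**Proof of part 1 and of the corollary.** By monotonicity in $p$ it suffices, in both parts, to take $b=b^*\pm C_0L^{-1/4}$. Then

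$$\log_2(e\alpha k)=b^*+O(L^{-1}\ln L). \tag{3.2}$$

By (2.6), all networks together produce at most $M^{Q^K}\mathcal C^K\le(e\alpha k)^{KN}e^{o(N)}$ colorings. In part 1 this is a vanishing fraction of the $M^p$ possible ones. The corollary follows from the theorem by comparing values of $b^*$. $\blacksquare$

## 4 Attainment of the counting bound

We now prove part 2. It requires showing that different internal representations seldom give the same outputs. Each representation that we use will be labelled by the lowest vertex of its cell in weight space, and its competitors at short, intermediate and long distances will be treated separately.

Conditioning on a solution is the usual planting method (see [Achlioptas and Coja-Oghlan 08]). Reinforcing a weak second moment bound by concentration goes back to [Frieze 90].

Below, $c$ and $C$ are positive constants depending only on $M$. We take $L$ large, and then $N$ large in terms of $K$ and $Q$. Set aside $\lceil K/L^2\rceil$ *spare* units, and from now on let $K$ be the number of the remaining ones, keeping $L$ and $\alpha$ unchanged. The hypotheses and (3.2) give

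$$K\ge L^{45},\qquad cKL\le\alpha\le CKL,\qquad p\ln M\le KN\left[\ln(e\alpha k)-\tfrac12C_0L^{-1/4}\right]. \tag{4.1}$$

Put

$$\delta\equiv L^{-10},\qquad s\equiv\delta/k,\qquad\varepsilon\equiv1/(\alpha k),\qquad n\equiv N-K.$$

**Vertices.** Choose $K$ distinct inputs $z_1,\dots,z_K$, one from each receptive field. Let $x_j\in\mathbb R^n$ consist of $n$ inputs of unit $j$ which are not among them. We use the fields and thresholds

$$h_j^\mu=\delta z_j^\mu+u_j\cdot x_j^\mu,\qquad U_v=vs\quad(v=1,\dots,k), \tag{4.2}$$

with $u_j$ adjustable and all other weights zero. The inputs $z_j$ supply independence between the units even when the $x_j$ coincide.

A *vertex* $T$ is a choice of disjoint sets $S_1,\dots,S_K$ of $n$ patterns each, and of a threshold $\tau^\mu\in\{U_1,\dots,U_k\}$ for each chosen pattern. The number of vertices is

$$\mathcal V=\frac{p!\,k^{Kn}}{(p-Kn)!\,(n!)^K}\ge\exp\{KN[\ln(e\alpha k)-C/L]\}. \tag{4.3}$$

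The equations $h_j^\mu=\tau^\mu$, $\mu\in S_j$, determine weights $u_j(T)$. Almost surely no other field then lies on a threshold.

Expand the first basis vector as $e_1=\sum_{\mu\in S_j}\lambda_\mu x_j^\mu$. Shift $u_j(T)$ by an arbitrarily small amount, so that each $h_j^\mu$ with $\mu\in S_j$ moves in the direction of the sign of $\lambda_\mu$. This defines a $K\times p$ *array* of states and an output vector $\mathrm{out}(T)\in\mathbb Z_M^p$. The point $u_j(T)$ is the unique minimizer of $e_1\cdot u_j$ on the closure of the set of weights giving these states. Hence different vertices have different arrays.

Call $T$ *admissible* if every $u_j(T)$ lies in the shell $\Sigma\equiv\{1<\|u\|<1+1/N\}$. Let $X_j$ be the matrix with rows $x_j^\mu$, $\mu\in S_j$, so that $u_j(T)=X_j^{-1}(\tau-\delta z_j)$.

The norm of a column of $X_j^{-1}$ is the reciprocal of the distance from one row to the span of the others. By rotational invariance, $\|u_j(T)\|$ is thus distributed as $\|\tau-\delta z_j\|/|\gamma|$, with $\gamma$ an independent standard Gaussian. The numerator lies between $\delta\sqrt n/2$ and $3\delta\sqrt n$ with probability at least $1/2$. Since the $S_j$ are disjoint, the $u_j(T)$ are independent, and

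$$\Pr(T\text{ admissible})\ge e^{-C\delta^2KN}. \tag{4.4}$$

**Comparison of two sets of weights.** For $u=(u_j)$ and $u'=(u_j')$ define

$$\Delta_j\equiv u_j'-u_j,\quad\theta_j\equiv\min(k\|\Delta_j\|,\delta),\quad\Theta\equiv\sum_j\theta_j,\quad t_j\equiv\max(1,\lceil\alpha\theta_j\rceil).$$

Write $\langle y\rangle$ for the distance from $y$ to the nearest integer and, for a given pattern,

$$\psi_j\equiv\mathbf 1\{|u_j\cdot x_j|\le\delta\}\;\langle\Delta_j\cdot x_j/s\rangle.$$

Fix all the components of the pattern except the $z_j$ with $j$ in some set $\mathcal J$. We claim that

$$\Pr(u\text{ and }u'\text{ give the same output})\le\frac1M+\Big(1-\frac1M\Big)\exp\Big(-c\sum_{j\in\mathcal J}\psi_j\Big). \tag{4.5}$$

Indeed, suppose $\psi_j>0$. On each of the $k$ disjoint intervals $|h_j-U_v|<s\psi_j$, the state $g(h_j)$ jumps by one at the midpoint, while $g(h_j')$ stays constant. The density of $h_j$ there is at least $c/\delta$. So a mass of at least $c\psi_j$ in the law of $g(h_j)-g(h_j')$ comes in equal pairs on consecutive integers. Every non-trivial Fourier coefficient of this law modulo $M$ then has modulus at most $1-c\psi_j$. Independence and Fourier inversion give (4.5), whatever the states of the units outside $\mathcal J$.

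We also need two standard facts. First, a Gaussian variable $G$ with any mean and standard deviation $\sigma$ satisfies

$$\Pr(\langle G\rangle\le y)\le Cy\,(1+1/\sigma). \tag{4.6}$$

Second, take at most $m$ independent Gaussian vectors $x^\mu\in\mathbb R^n$, with means of norm at most one and covariances at most the identity. Let $m\ge N$ and $\ell\equiv\ln(em/N)$. With probability at least $1-e^{-N}$,

$$\#\{\mu\mid|\Delta\cdot x^\mu|>y\|\Delta\|\}\le CN\ell/y^2\qquad\text{for all }\Delta\text{ and all }y\ge C\sqrt\ell. \tag{4.7}$$

This holds because Gaussian concentration, with a union bound over at most $e^{N\ell}$ choices, bounds the norm of the matrix formed by any $N$ of the vectors by $C\sqrt{N\ell}$.

**The patterns seen from a vertex.** Fix $T$ and condition on its admissibility. The $u_j(T)$ are independent and isotropic. With probability tending to one, their pairwise scalar products in the full input space are therefore at most $N^{-1/4}$ in absolute value. Condition further on such a value $u$ of $u(T)$.

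Let $P_u$ be the law under which the patterns are independent, each $\mu\in S_j$ is a Gaussian conditioned on the linear equation $h_j^\mu=\tau^\mu$, and the other, *free*, patterns are unconditioned. Change variables from $(z_j^\mu)_{\mu\in S_j}$ to $u_j$, as in the Kac–Rice formula. This shows that the true conditional law has a density with respect to $P_u$ proportional to $\prod_j|\det X_j|$.

Under $P_u$ these determinants are independent. In a basis beginning with the direction of $u_j$, the last $n-1$ columns of $X_j$ are standard Gaussian and independent of the first. Thus $|\det X_j|$ is the norm of a Gaussian vector times independent chi variables with $1,\dots,n-1$ degrees of freedom, and

$$E\,|\det X_j|^2\le C\sqrt n\,(E\,|\det X_j|)^2.$$

By the Cauchy–Schwarz inequality, an event whose $P_u$-probability is exponentially small in $N$ remains so under the true law. We say that its complement holds *typically*. The rate may depend on $K$ and $Q$, but not on $T$ or $u$.

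The law $P_u$ has the following properties.

- Each $x_j^\mu$ is Gaussian, with mean of norm at most one and covariance between $\delta^2/2$ and $1$. In particular, (4.7) applies to the $p$ vectors of each unit, with $\ell\le CL$.
- For $\mu\notin S_j$, the variables $u_j\cdot x_j^\mu$ and $h_j^\mu$ have means $o(1)$ and variances $1+o(1)$ and $1+\delta^2+o(1)$ respectively, as $N\to\infty$.
- For $i\ne j$ and $\mu\notin S_i\cup S_j$, the correlations between these variables for units $i$ and $j$ are $o(1)$.

**Lemma 1.** Typically, the weights $u'\in\Sigma^K$ with $\Theta\le L^{-7/8}$ produce at most $\exp(CKNL^{-1/4})$ arrays with output $\mathrm{out}(T)$.

**Proof.** We may fix the integers $t_j$, since their number of possible values does not depend on $N$. They satisfy $\sum_jt_j\le CKL^{1/8}$.

At most $CKL^{-23/8}$ units have $t_j>L^3$. Each has at most $(epk/n)^n\le e^{CLN}$ possible rows of states, so all these rows can be specified within the claimed bound. From now on consider only the other units, for which $\|\Delta_j\|\le t_j\varepsilon\le L^3\varepsilon$.

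Let $r_j^\mu$ be the distance from $h_j^\mu$ to the nearest threshold, and put

$$I_j\equiv\{\mu\mid r_j^\mu\le L^5\varepsilon\},\qquad J_j\equiv\{\mu\mid r_j^\mu\le L^{1/4}t_j\varepsilon\}\subset I_j.$$

A field of bounded density lies within $y\varepsilon$ of a threshold with probability at most $Cy/\alpha$. Counting the patterns of $S_i$ and $S_j$ separately and using Chernoff's bound, we typically have

$$|I_j|\le CNL^5,\qquad\sum_{i\ne j}|J_i\cap J_j|\le\sum_{i\ne j}\frac{CNL^{1/2}t_it_j}{\alpha}\le CKNL^{-1/4}. \tag{4.8}$$

Now record the following data about the array of $u'$.

(a) *The pairs $(j,\mu)$ with $|\Delta_j\cdot x_j^\mu|>L^5\varepsilon$, and their states.* By (4.7) with $y=L^2$ there are at most $CNL^{-3}$ of them per unit. This gives at most $\exp(CKNL^{-2})$ possibilities.

Note that $L^5\varepsilon<s/2$. At any other pair, the state therefore equals $g(h_j^\mu)$ if $\mu\notin I_j$, and is one of the two states adjoining the nearest threshold if $\mu\in I_j$.

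(b) *The remaining pairs with $\mu\in I_j\setminus J_j$ whose state differs from $g(h_j^\mu)$.* They satisfy $|\Delta_j\cdot x_j^\mu|>L^{1/4}\|\Delta_j\|$. Conditionally on the fields of unit $j$, the vectors $x_j^\mu$ with $\mu\in I_j$ are independent Gaussians, with means of norm $O(\delta)$ and covariances at most the identity. So (4.7) applies to them with $\ell\le C\ln L$, and there are at most $CNL^{-1/2}\ln L$ such pairs per unit. Their positions in the $I_j$ give at most $\exp(CKNL^{-1/2}\ln^2L)$ possibilities, and their states are then determined.

(c) *The states of the remaining pairs for which $\mu$ belongs to $J_j$ and to some other $J_i$.* By (4.8) these give at most $\exp(CKNL^{-1/4})$ possibilities.

For each pattern at most one state is still unknown, and it takes one of two consecutive values. The output modulo $M$ decides which. $\blacksquare$

For the next two lemmas let $\mathcal N$ be a maximal $\delta^4\varepsilon$-separated subset of the unit sphere of $\mathbb R^n$. It has at most $e^{CLN}$ points. Each $u_j'\in\Sigma$ is within $2\delta^4\varepsilon$ of some $u_j''\in\mathcal N$. Quantities comparing $u''$ with $u$ carry double primes, so that $|\theta_j''-\theta_j|\le2\delta^4/\alpha$.

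**Lemma 2.** Typically, no $u'\in\Sigma^K$ with $L^{-7/8}\le\Theta\le2L^{32}$ has output $\mathrm{out}(T)$.

**Proof.** The corresponding $u''\in\mathcal N^K$ has $\frac12L^{-7/8}\le\Theta''\le3L^{32}$. We first count such $u''$. At most $3L^{42}$ units have $\theta_j''=\delta$, each with at most $e^{CLN}$ choices. Given $t_j''$, any other unit has at most $(3t_j''/\delta^4)^n$ choices, by comparison of volumes. Since $\sum_jt_j''\le CKL^{33}$, concavity of the logarithm and (4.1) leave at most $\exp(CKN\ln L)$ possibilities in all.

Fix one of them and consider a free pattern. Let $\mathcal J$ be the set of units with $\theta_j''\ge1/\alpha$. The others contribute at most $C/L$ to $\Theta''$. For $j\in\mathcal J$, we claim that the event $B_j\equiv\{\psi_j''\ge c\theta_j''/\delta\}$ has probability at least $c\delta$. Write $\Delta_j''=\lambda u_j+\Delta_\perp$, with $\Delta_\perp$ orthogonal to $u_j$.

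- If $\|\Delta_\perp\|\ge\|\Delta_j''\|/2$, condition on $u_j\cdot x_j$ and apply (4.6) with $\sigma\ge\theta_j''/(2\delta)$.
- Otherwise, the relations $2\lambda\|u_j\|^2+\|\Delta_j''\|^2=O(1/N)$ and $\|\Delta_j''\|\ge\varepsilon$ force $|\lambda|\ge1$. Condition on $\Delta_\perp\cdot x_j$. As $u_j\cdot x_j$ runs over $[-\delta,\delta]$, the quantity $\Delta_j''\cdot x_j/s$ sweeps an interval of length at least two, and the claim follows again.

We also have $\Pr(B_j)\le C\delta$ and $\Pr(B_i\cap B_j)\le C\delta^2$ for $i\neq j$. Hence $W\equiv\sum_{j\in\mathcal J}(\theta_j''/\delta)\mathbf 1_{B_j}$ satisfies $c\Theta''\le EW\le C\Theta''$ and $EW^2\le C(\Theta''+\Theta''^2)$. By Cauchy–Schwarz,

$$E\min(W,1)\ge\frac{(EW)^2}{EW+EW^2}\ge cL^{-7/8}.$$

By (4.5), the outputs of $u$ and $u''$ thus differ with probability at least $cL^{-7/8}$. On the other hand, some field of $u''$ lies within $\varepsilon$ of a threshold with probability at most $CK/\alpha\le C/L$.

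There are at least $p/2$ free patterns. Except with probability $\exp(-cKNL^{1/8})$, at least $cpL^{-7/8}$ of them have different outputs under $u$ and $u''$ and have no field of $u''$ within $\varepsilon$ of a threshold. By the count above, this typically holds for all the $u''$ at once.

Finally, by (4.7), passing from $u''$ to $u'$ moves at most $CKNL\delta^8$ fields by more than $\varepsilon$. Some of the disagreements therefore persist. $\blacksquare$

**Lemma 3.** Typically, the following holds for every $u'\in\Sigma^K$ with $\Theta>L^{32}$ and all sets $S_1',\dots,S_K'$ of size $n$. All but $C\delta p$ of the patterns satisfy

$$\sum_{j:\ \mu\notin S_j\cup S_j'}\psi_j^\mu\ge L. \tag{4.9}$$

**Proof.** Discard the units with $\theta_j<1/\alpha$. For those that remain, $\Theta\ge L^{32}/2$.

Put $A_j\equiv\{\mu\mid|u_j\cdot x_j^\mu|\le\delta\}$ and $\beta\equiv\Pr(|\gamma|\le\delta)$, which is of order $\delta$. Typically $|A_j|/p=\beta+O(1/\alpha)$ and $|A_i\cap A_j|/p=\beta^2+O(1/\alpha)$ for all $i\ne j$. Over a uniformly chosen $\mu$, the sum $\sum_j\theta_j\mathbf 1_{A_j}(\mu)$ then has mean $(\beta+O(1/\alpha))\Theta$ and variance at most $C\delta^2\Theta+C\Theta^2/\alpha$. By Chebyshev's inequality it is at least $\beta\Theta/2$ for all but $\delta p$ patterns.

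Next put

$$E_j\equiv S_j\cup S_j'\cup\{\mu\mid\langle\Delta_j\cdot x_j^\mu/s\rangle<\delta^2\theta_j\}.$$

We show that typically $|E_j|\le C\delta^2p$ for all $u'$. For a fixed $u_j''\in\mathcal N$, the variable $\Delta_j''\cdot x_j^\mu/s$ has standard deviation at least $\theta_j''/\sqrt2$. By (4.6) and Chernoff's bound, at most $C\delta^2p$ patterns have $\langle\Delta_j''\cdot x_j^\mu/s\rangle\le4\delta^2\theta_j''$, except with probability $e^{-c\delta^2p}$. Since $\delta^2\alpha\gg L$, this typically holds throughout $\mathcal N$.

By (4.7), at most $CNL\delta^2$ patterns have $|(u_j'-u_j'')\cdot x_j^\mu|/s>\delta^2/\alpha$. As $1/\alpha\le\theta_j\le2\theta_j''$ and $2n\le\delta^2p$, the bound on $|E_j|$ follows.

By Markov's inequality, $\sum_j\theta_j\mathbf 1_{E_j}(\mu)\le\beta\Theta/4$ for all but $C\delta p$ patterns. Outside the two exceptional sets, the left side of (4.9) is at least $\delta^2\beta\Theta/4\ge cL^2\ge L$. $\blacksquare$

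**The second moment.** Call $T$ *good* if it is admissible and the conclusions of the three lemmas hold for it. This does not involve the colors $\zeta$. Let $Z$ be the number of good vertices with $\mathrm{out}(T)=\zeta$. By the lemmas, (4.4), (4.3) and (4.1),

$$EZ\ge\tfrac12\,\mathcal VM^{-p}e^{-C\delta^2KN}\ge\exp\left(\tfrac14C_0KNL^{-1/4}\right). \tag{4.10}$$

Also,

$$EZ^2=M^{-p}\sum_{T,T'}\Pr\big(T,T'\text{ good},\ \mathrm{out}(T)=\mathrm{out}(T')\big).$$

Split each event according to the value of $\Theta$ between $u(T)$ and $u(T')$. Different vertices have different arrays. By Lemmas 1 and 2, a good $T$ therefore shares its output with at most $\exp(CKNL^{-1/4})$ admissible $T'$ having $\Theta\le L^{32}$.

For $\Theta>L^{32}$, condition on all the $x_j^\mu$, and on the $z_j^\mu$ with $\mu\in S_j\cup S_j'$. This fixes $u(T)$ and $u(T')$, the validity of Lemma 3 for $T$, and the entries of both arrays at those pairs $(j,\mu)$. The other $z_j^\mu$ are still independent standard Gaussians. When both vertices are admissible and (4.9) holds for all but $C\delta p$ patterns, (4.5) bounds the conditional probability of equal outputs by

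$$(M^{-1}+e^{-cL})^{(1-C\delta)p}\le M^{-p}e^{C\delta p}.$$

Altogether,

$$EZ^2\le e^{CKNL^{-1/4}}EZ+\mathcal V^2M^{-2p}e^{C\delta p}.$$

Choose $C_0$ so large that, by (4.10), the first term is at most $(EZ)^2$. Then

$$\Pr(Z>0)\ge\frac{(EZ)^2}{EZ^2}\ge e^{-C\delta p}. \tag{4.11}$$

**Removal of the last errors.** Let $f$ be the least number of wrong outputs achievable with the $K$ units used so far. Replacing one pattern and its color changes $f$ by at most one. The inequality of [McDiarmid 89] then bounds each of $\Pr(f\ge Ef+y)$ and $\Pr(f\le Ef-y)$ by $e^{-2y^2/p}$.

Since $f=0$ when $Z>0$, (4.11) gives $Ef\le Cp\sqrt\delta$. Hence, with probability tending to one, there are weights which make at most $CpL^{-5}$ errors.

The spare units will correct them, by the neighborliness of Gaussian point sets (see [Donoho and Tanner 05]). We derive what is needed from the following theorem ([Garnaev and Gluskin 84]; see chapters 9 and 10 of [Foucart and Rauhut 13]). With probability tending to one, every vector $\lambda$ in the kernel of an $N\times p$ standard Gaussian matrix satisfies

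$$\|\lambda\|_2\le C\sqrt{\frac{\ln(ep/N)}{N}}\;\|\lambda\|_1. \tag{4.12}$$

Apply this to the inputs of each spare unit. If the convex hull of a set $E$ of patterns meets that of the others, some non-zero $\lambda$ in the kernel has half of its $\ell_1$ norm on $E$. Then $\|\lambda\|_1\le2\sqrt{|E|}\,\|\lambda\|_2$, and (4.12) forces $|E|>cN/L$.

Every set of at most $cN/L$ patterns can thus be cut off by a hyperplane. A spare unit, with its other thresholds placed above all its fields, adds $1$ to the output on such a set and $0$ elsewhere. Each error needs at most $M-1$ additions. The number of units required is at most $(M-1)\lceil C\alpha L^{-4}\rceil\le CKL^{-3}$, fewer than were set aside. The unused ones are held in state $0$. This completes the proof of Theorem 2. $\blacksquare$

## 5 Conclusions

The function-counting theorem has an exact counterpart for multi-state perceptrons with free thresholds. The bound it imposes on multilayer networks is reached on Gaussian patterns, up to a vanishing number of bits per weight, for fully connected as well as tree architectures.

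This settles the comparison between binary and multi-state hidden units as regards storage in wide networks. A $Q$-state unit amounts to $Q-1$ binary units sharing one weight vector, and the sharing has asymptotically no effect on the information held by each weight.

Three problems remain. The proof needs $K$ to exceed a power of $\ln Q$, so it leaves open the constant term for a few units with very many states. It also relies on the patterns being Gaussian. Lastly, Theorem 2 shows that the weights exist but gives no efficient way of finding them. It fixes the capacity against which a multilayer learning rule, of the kind sought in [Elizalde and Gómez 92], can be measured.
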